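# On the Worst-Case Delay-Storage Trade-off in Coded Storage with an Unknown Service Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file stored on $n$ disks with an $(n,k)$ MDS code can be downloaded by queueing a request at every disk and cancelling the unfinished reads once $k$ are complete. We determine how slow this $(n,k)$ fork-join system can be when the read times are i.i.d. and only their mean is known. Take that mean as the unit of time, let requests arrive as a Poisson process of rate $\rho<1$, and put $c=n-k\ge1$ and $N=n/(c+1)$. We prove that the supremum of the mean download time over all read-time distributions is, up to absolute constant factors,
$$\frac{\rho}{1-\rho}+N(1+\rho N)^{1/c}.$$
Without redundancy the supremum is infinite. With even one parity disk, the mean download time exceeds that of an M/D/1 queue by at most a quantity that depends on neither the distribution nor the load. Constant read times are therefore the worst case in heavy traffic, up to a bounded term. For long codes in light traffic we obtain the limiting worst-case trade-off exactly, and find that it is minimized at a storage expansion of two.

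## I. Introduction

Storage providers use erasure codes to protect files against disk failures, and the same redundancy protects downloads against slow disks. If any $k$ of $n$ coded blocks determine a file, a user can request all $n$ and keep the first $k$ to arrive. When many users do so, requests queue at the disks, and one slow read can delay the requests behind it.

Joshi, Liu and Soljanin [1] modelled this situation by the $(n,k)$ fork-join system and asked how download time trades off against storage. Most of their analysis assumes exponential read times. They observed, however, that a designer may not know the distribution, and that it may be heavy-tailed. They gave an upper bound in terms of its mean and variance, and noted that their lower bound does not extend to this setting.

This leaves a basic question: what download time does a given amount of storage guarantee when the distribution is unknown? For a single disk, the mean alone guarantees nothing, because the Pollaczek-Khinchin formula grows with the variance. We show that a coded system behaves differently, and we determine its guarantee up to absolute constants for all $k<n$.

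### A. Previous Work

Measure time in units of the mean read time, and let $\rho$ be the arrival rate. The upper bounds of [1], and the later bound for general distributions in [2], use a split-merge system in which all disks work on one request at a time. They require $\rho\,\mathrm E[S]<1$, where $S$ is the $k$th smallest of $n$ read times. The bound for known variance $\sigma^2$ [1, Theorem 3], which is the closest earlier result to ours, requires
$$\rho\Big(1+\sigma\sqrt{\tfrac{k-1}{n-k+1}}\Big)<1 .$$
Split-merge is exact for $k=1$. For larger $k$, the mean $\mathrm E[S]$ can be of order $n/(n-k+1)$. Split-merge therefore gives a guarantee for all distributions only at loads of order $(n-k+1)/n$.

Raaijmakers, Borst and Boxma [3] find the tail index of the response time for a fixed regularly varying distribution, again when split-merge is stable. Their result already shows that redundancy lightens tails. The bounds in [4], [5] use moment generating functions. For exponential service, [6] gives refined bounds and approximations, and [7] studies stability with heterogeneous servers. Stolyar [8] proves stability and mean-field results for a wider class of systems with cancellation. We know of no earlier bound for general $k<n$ that is uniform over distributions with a given mean at all $\rho<1$.

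Two lines of work on uncoded queues are related. Worst-case bounds for a single server given two moments go back to Kingman [9] and are still being studied [10]. In multi-server queues, spare servers can keep the mean delay finite under infinite variance [11]. The effect proved here persists as $\rho\uparrow1$.

### B. Our Contributions

Assume that read times are i.i.d. across disks and requests, that cancellation is immediate, and that $c=n-k\ge1$. For Poisson arrivals of rate $\rho<1$ and every distribution with mean one, we prove that the mean download time satisfies
$$T_{(n,k)}\le \frac{\rho}{2(1-\rho)}+110\binom{n}{k-1}^{1/(n-k)} .$$
The first term is the waiting time of an M/D/1 queue. Theorem 1 gives the corresponding statement for arbitrary arrivals, together with a tail bound. The range $\rho<1$ cannot be enlarged, since constant read times make the mean delay infinite at $\rho\ge1$.

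Theorem 2 determines the worst case up to absolute constants for all $k<n$ and $\rho<1$. At a fixed load it has order $n^2$ with one parity disk, $n^{3/2}$ with two, and $n/(n-k)$ once $n-k\ge\ln n$. Theorem 3 gives upper and lower bounds with leading constant one when $(n-k)/\ln n\to\infty$. Theorem 4 determines the order of the worst case at fixed load and a fixed bound on the variance, which is the information assumed in [1, Theorem 3].

The proof compares the $n$ coupled disks with $n$ independent disks that discard work at a deadline. The code absorbs up to $c$ missed deadlines per request, and any further delay is charged to one auxiliary queue. We choose the pace of the independent disks from the Laplace transform of the read time. With this choice, the capacity left for the auxiliary queue is comparable to the work that one disk discards, whatever the distribution.

Section II develops the single-disk estimates, and Section III proves the main results. Section IV treats a known variance and correlated read times. Section V treats systems divided into groups, and Section VI concludes.

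## II. Preliminary Concepts

Throughout, $X\ge0$ is a read time with distribution $F$ and $\mathrm E[X]=1$. We assume $1\le k<n$ and write $y^+=\max(y,0)$ and
$$c=n-k,\qquad N=\frac{n}{c+1}\ge1,\qquad Q=\binom{n}{c+1}=\binom{n}{k-1}.$$
The usual estimates for binomial coefficients give
$$N^{c+1}\le Q\le (eN)^{c+1}. \tag{1}$$

### A. Order Statistics

The $k$th smallest of $n$ numbers is also the $(c+1)$th largest. Let $\delta$ be this order statistic for $n$ independent copies $G_1,\dots,G_n$ of a variable $G\ge0$. Put $p=\Pr(G>0)$ and $w=\mathrm E[G]$. A union bound gives
$$\Pr(\delta>y)\le Q\Pr(G>y)^{c+1}. \tag{2}$$
Also, $(c+1)\delta\le\sum_i G_i\mathbf 1\{\text{at least }c\text{ of the other copies are positive}\}$. Taking expectations,
$$\mathrm E[\delta]\le Nw\Pr\big(\mathrm{Bin}(n-1,p)\ge c\big)\le Qwp^{c}. \tag{3}$$

For lower bounds we use $\pi(q)=\Pr(\mathrm{Bin}(n,q)\ge c+1)$, which satisfies
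$$\pi(1/N)\ge\tfrac12,\qquad \pi(q)\ge (Nq/e)^{c+1}\quad\text{for }q\le 1/N. \tag{4}$$
The first inequality holds because an integer mean of a binomial distribution is a median [12]. The second follows from $\pi(q)\ge Qq^{c+1}(1-q)^{(c+1)(N-1)}$, from (1), and from $(1-1/N)^{N-1}\ge1/e$.

### B. Single-Server Queues

We use two standard facts [9], [13]. First, consider a first-come first-served queue that starts empty, with Poisson arrivals of rate $\lambda$ and i.i.d. service times $A$ such that $\lambda\mathrm E[A]<1$. The mean waiting times increase to the Pollaczek-Khinchin value
$$\frac{\lambda\,\mathrm E[A^2]}{2(1-\lambda\mathrm E[A])}. \tag{5}$$
Second, let $O_1=0$ and $O_{j+1}=(O_j+\eta_j)^+$, with i.i.d. increments of negative mean. Kingman's inequality states that
$$\mathrm E[O_j]\le\frac{\mathrm{Var}[\eta_1]}{2|\mathrm E[\eta_1]|}. \tag{6}$$

### C. A Disk with a Deadline

Fix $d>0$ and $K>0$. An isolated disk receives a task every $d$ time units and discards whatever remains of a task $K+d$ time units after its arrival. Let $X_j$, $j\in\mathbb Z$, be i.i.d. read times and put $\xi_j=X_j-d$. The waiting time $Y_j$ and the discarded work $G_j$ satisfy
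$$Y_{j+1}=\min\{K,(Y_j+\xi_j)^+\},\qquad G_j=(Y_j+\xi_j-K)^+. \tag{7}$$
We use the stationary solution obtained by starting from zero further and further in the past. This limit exists by monotonicity, and $Y_j$ depends only on read times before $j$. As above, let $p=\Pr(G_0>0)$ and $w=\mathrm E[G_0]\le1$.

The first lemma is a form of the classical duality between reflecting and absorbing barriers [13], [14].

**Lemma 1 (Time Reversal).** *Let $y\ge0$, $\zeta_0=0$ and $\zeta_l=\xi_0+\xi_{-1}+\dots+\xi_{1-l}$. Let $\nu$ be the first $l\ge1$ with $\zeta_l\notin(0,K+y]$. Then*
$$\Pr(G_0>y)\le\Pr(\zeta_\nu>K+y).$$

*Proof.* The time $\nu$ is almost surely finite, and equals $1$ if $\xi_0\equiv0$. If $G_0>y$, then
$$Y_{1-l}>K+y-\zeta_l$$
holds for $l=1$. Whenever this inequality holds, $Y_{1-l}\le K$ forces $\zeta_l>0$. If in addition $\zeta_l\le K+y$, then $Y_{1-l}>0$. In that case $Y_{1-l}\le Y_{-l}+\xi_{-l}$, so the inequality holds for $l+1$. It therefore holds at $l=\nu$, and the walk exits above $K+y$. ∎

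**Lemma 2 (Choice of Pace).** *Let $x>1$ and $\gamma>0$, and choose*
$$K=x-1,\qquad d=-\frac1\gamma\ln\mathrm E[e^{-\gamma X}].$$
*If $X$ is not constant, then $0<d<1$ and*
$$p\le\gamma+\frac1x,\qquad w\le\Big(1+\frac1{\gamma(x-1)}\Big)(1-d). \tag{8}$$

*Proof.* Clearly $d>0$, and Jensen's inequality gives $d<1$. We will use $1/(1-e^{-u})\le1+1/u$ for $u>0$.

By the choice of $d$ we have $\mathrm E[e^{-\gamma\xi_0}]=1$, so $e^{-\gamma\zeta_l}$ is a martingale. Take $y=0$ in Lemma 1. Up to time $\nu$ we have $\zeta_l\ge-d$, so the stopped martingale is bounded. With $p'=\Pr(\zeta_\nu>K)$, optional stopping gives
$$1\le p'e^{-\gamma K}+(1-p')e^{\gamma d}.$$
Hence
$$p\le p'\le\frac{e^{\gamma d}-1}{e^{\gamma d}-e^{-\gamma K}}\le\frac{1-e^{-\gamma}}{1-e^{-\gamma x}}\le\gamma+\frac1x .$$
Here we used that the first fraction increases with $d$, and that $d\le1$.

For the second bound, let $I=(-Y_0-\xi_0)^+$ be the idle time. Then $Y_1=Y_0+\xi_0+I-G_0$, and stationarity gives
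$$w=1-d+\mathrm E[I].$$
We also have the identity
$$e^{-\gamma(Y_0+\xi_0)}-e^{-\gamma Y_1}=(e^{\gamma I}-1)-e^{-\gamma K}(1-e^{-\gamma G_0}).$$
Its left side has mean zero, by independence, stationarity and the choice of $d$. Thus
$$\gamma\mathrm E[I]\le\mathrm E[e^{\gamma I}-1]=e^{-\gamma K}\mathrm E[1-e^{-\gamma G_0}]\le\gamma e^{-\gamma K}w .$$
It follows that $w\le(1-d)/(1-e^{-\gamma K})$, which proves (8). ∎

Both $w$ and $1-d$ depend on $F$ and can be arbitrarily small. The lemma bounds their ratio, and also $p$, independently of $F$.

## III. The $(n,k)$ Fork-join System with Unknown Service Distribution

### A. System Model

**Definition 1 ($(n,k)$ fork-join system [1]).** Each job places one task in the first-come first-served queue of each of $n$ disks. When $k$ of its tasks are complete, the job departs. Its other tasks are then removed at once, including those in service.

Task $i$ of job $j$ has read time $X_{j,i}$, and these times are i.i.d. with distribution $F$. Let $t_j$ be the gap between arrivals $j$ and $j+1$. Let $V_{j,i}$ be the time from arrival $j$ until disk $i$ is free of earlier jobs, and let $R_j$ be the response time of job $j$. The system starts empty, so $V_{1,i}=0$, and
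$$R_j=k\text{th smallest of }(V_{j,i}+X_{j,i})_{i\le n},\qquad V_{j+1,i}=\big(\min\{V_{j,i}+X_{j,i},R_j\}-t_j\big)^+ . \tag{9}$$

The maximum of $V_{j+1,i}$ over $i$ equals $(R_j-t_j)^+$, and at least $c+1$ disks attain it. Hence $R_{j+1}\ge(R_j-t_j)^+$, and jobs depart in their order of arrival. If $S_j$ is the $k$th smallest of $X_{j,1},\dots,X_{j,n}$, then
$$S_j\le R_j\le S_j+\max_iV_{j,i}. \tag{10}$$

**Lemma 3 (Comparison).** *Consider two solutions of (9) with arbitrary nonnegative initial states. The second, marked by tildes, has gaps $\tilde t_j$ and read times $\tilde X_{j,i}=X_{j,i}-\Delta_j$. Suppose $V_{1,i}\le\tilde V_{1,i}+u_1$ for all $i$, where $u_1\ge0$, and define*
$$u_{j+1}=(u_j+\Delta_j+\tilde t_j-t_j)^+ .$$
*Then $V_{j,i}\le\tilde V_{j,i}+u_j$ and $R_j\le\tilde R_j+u_j+\Delta_j$ for all $i$ and $j$.*

*Proof.* Order statistics and minima are monotone and commute with adding a constant to all arguments. The claim follows by induction, using $(y+z)^+\le y^++z^+$. ∎

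We take $\Delta_j=0$ except in Section IV-B. Suppose the gaps are i.i.d. and independent of the read times. Comparing the system with one started empty at job 2 shows that $\mathrm E[R_j]$ is nondecreasing in $j$.

**Definition 2 (Worst-case response time).** For Poisson arrivals of rate $\rho$, independent of the read times, let $T_{(n,k)}=\lim_j\mathrm E[R_j]$. Let $T^*_{(n,k)}(\rho)$ be the supremum of $T_{(n,k)}$ over all distributions $F$ on $[0,\infty)$ with mean one.

Let $R^{(a)}_j$ denote the response times when every gap equals $a$. Let $W^{(a)}_j$ denote the waiting times of a single server that has the actual arrivals and constant service time $a$. Lemma 3 with $\tilde t_j=a$ gives, on every sample path,
$$R_j\le W_j^{(a)}+R_j^{(a)}. \tag{11}$$
The first term depends only on the arrivals and the second only on the read times. Our main task is to bound the second term at $a=1$, where each disk is offered a load of exactly one.

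### B. Bounds on the Mean Response Time

Run $n$ copies $(Y_{j,i},G_{j,i})$ of the stationary disk (7), driving copy $i$ by the read times $X_{j,i}$, extended to $j\in\mathbb Z$. The copies are independent. Let $\delta_j$ be the $(c+1)$th largest of $G_{j,1},\dots,G_{j,n}$.

**Lemma 4 (Decoupling).** *For any $K,d>0$,*
$$R_j^{(d)}\le K+d+\delta_1+\dots+\delta_j. \tag{12}$$
*Moreover, for every $a>d$,*
$$\Pr\big(R_j^{(a)}>K+a\big)\le\frac{\mathrm E[\delta_1]}{a-d}. \tag{13}$$

*Proof.* Let $v=a-d\ge0$, and define an auxiliary queue by $U_1=0$ and $U_{j+1}=(U_j+\delta_j-v)^+$. We claim that $V_{j,i}\le Y_{j,i}+U_j$ in the system with gaps $a$.

This holds for $j=1$. If it holds for $j$, then $V_{j,i}+X_{j,i}\le K+d+G_{j,i}+U_j$ for every $i$, so
$$R_j^{(a)}\le K+d+\delta_j+U_j. \tag{14}$$
Consequently,
$$\min\{V_{j,i}+X_{j,i},R_j^{(a)}\}-a\le\min\{Y_{j,i}+X_{j,i}-d,K\}+(U_j+\delta_j-v).$$
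Taking positive parts proves the claim for $j+1$. With $v=0$, (14) gives (12).

Now let $v>0$. Then (14) gives $R_j^{(a)}\le K+a+U_{j+1}$. The variable $U_{j+1}$ is the largest of zero and the sums $\sum_{l=r}^j(\delta_l-v)$ for $1\le r\le j$. Since $(\delta_j)$ is stationary and integrable, $\mathrm E[U_j]$ is finite and nondecreasing. Therefore
$$0\le\mathrm E[U_{j+1}-U_j]=\mathrm E[\delta_1]-\mathrm E[\min\{U_j+\delta_j,v\}]\le\mathrm E[\delta_1]-v\Pr(U_{j+1}>0).$$
This last step, a form of the maximal ergodic inequality, proves (13). ∎

**Lemma 5 (Periodic Arrivals).** *Let $a\ge1$ and $j\ge1$. For $x>1$ and $\gamma>0$, put $q=\min\{1,\gamma+1/x\}$. Then*
$$\Pr\big(R_j^{(a)}>x+a-1\big)\le\frac Na\Big(1+\frac1{\gamma(x-1)}\Big)\Pr\big(\mathrm{Bin}(n-1,q)\ge c\big). \tag{15}$$
*Furthermore,*
$$\Pr\big(R_j^{(a)}>x+a-1\big)\le\frac{e(2c+1)Q}{a\,x^c}\quad\text{for }x\ge2, \tag{16}$$
$$\mathrm E[R_j^{(a)}]\le10a+100(Q/a)^{1/c}. \tag{17}$$
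*If $c\ge2$, then also $\mathrm E[R_j^{(1)}]\le8Q^{1/c}$.*

*Proof.* If $X$ is constant, then $R_j^{(a)}=1$ and there is nothing to prove. Otherwise choose $K$ and $d$ as in Lemma 2. Since $(1-d)/(a-d)\le1/a$, combining (13), (3) and (8) gives (15).

For (16), take $\gamma=1/(cx)$. Then $1+1/(\gamma(x-1))\le2c+1$ and $q^c\le e\,x^{-c}$. Bounding the binomial probability as in (3) gives (16).

*The mean for $c\ge2$.* Let $x_0=\max\{2,(e(2c+1)Q/a)^{1/c}\}$. Integrating (16) gives
$$\mathrm E[R_j^{(a)}]\le a-1+\frac{c}{c-1}x_0\le a-1+\max\{4,\,8(Q/a)^{1/c}\},$$
because $\frac c{c-1}(e(2c+1))^{1/c}\le2\sqrt{5e}<8$. This proves both bounds on the mean.

*The mean for $c=1$.* The bound (16) is no longer integrable. We group the jobs into blocks, as in [15], and apply Kingman's inequality to the blocks. The argument has three steps.

*Step 1: the mean delay in a block.* Apply Lemma 2 with $x=24Q/a+2a$ and $\gamma=1/x$, and put $v=a-d>0$. Then $p\le2/x$ and $w\le3(1-d)\le3v/a$. By (3),
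$$Qw\le xv/8,\qquad\mathrm E[\delta_1]\le v/4. \tag{18}$$
Let $\tau=\lceil4x/v\rceil$ and $h=v\tau$. Since $v\le a\le x/2$, we have $4x\le h\le4.5x$.

For the system with gaps $d$, define
$$B_0=0,\qquad B_l=\max_{r\le l}R_r^{(d)},\qquad B=B_\tau,\qquad\beta=\mathrm E[B].$$
By (12) and (18), $\beta\le x+h/4\le h/2$.

*Step 2: the variance of the delay in a block.* We use the standard energy argument for increasing processes [16]. Put $D_l=B_l-B_{l-1}$, so that
$$B^2=\sum_{l\le\tau}D_l^2+2\sum_{l\le\tau}D_l(B-B_l).$$
Every $V_{l+1,i}$ is at most $B_l$. By Lemma 3, later response times exceed those of a system started empty at job $l+1$ by at most $B_l$. That system is independent of the first $l$ jobs. Hence $\mathrm E[D_l(B-B_l)]\le\beta\,\mathrm E[D_l]$, and the second term above has mean at most $2\beta^2$.

By (10), $0\le D_l\le S_l$, so $D_l^2\le xD_l+S_l(S_l-x)^+$. Using (2) and Markov's inequality $y\Pr(X>y)\le1$,
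$$\mathrm E[S_l(S_l-x)^+]\le2Q\int_x^\infty y\Pr(X>y)^2\,dy\le2Q\,\mathrm E[(X-x)^+]\le2Qw .$$
The last step holds because $K+d\le x$ implies $G_0\ge(X_0-x)^+$. Together with (18), these estimates give
$$\mathrm{Var}[B]\le\beta^2+x\beta+2\tau Qw\le\frac{h^2}4+\frac{3xh}4 .$$

*Step 3: the queue of blocks.* Return to the system with gaps $a$, and put $H_r=\max_iV_{(r-1)\tau+1,i}$. Compare its $r$th block of $\tau$ jobs with a system that has gaps $d$ and starts that block empty. Lemma 3 gives
$$H_{r+1}\le(H_r-h)^++B^{(r)},$$
where the $B^{(r)}$ are independent copies of $B$. Thus $(H_r-h)^+$ is dominated by the recursion in (6) with increments $B^{(r)}-h$, and
$$\mathrm E[(H_r-h)^+]\le\frac{\mathrm{Var}[B]}{2(h-\beta)}\le\frac h4+\frac{3x}4 .$$
Since $R^{(a)}_{r\tau}\le H_{r+1}+a$, we obtain
$$\mathrm E[R_{r\tau}^{(a)}]\le a+\frac{3(h+x)}4\le a+\frac{33x}8\le10a+\frac{100Q}a .$$
As $\mathrm E[R^{(a)}_j]$ is nondecreasing in $j$, this proves (17) for every $j$. ∎

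**Theorem 1 (Distribution-Free Upper Bound).** *Let $k<n$, and let the read times be i.i.d. with mean one. For arbitrary arrival times, let $W_j=W_j^{(1)}$ be the waiting time of job $j$ at a single server with constant service time one. Then, for every $j$,*
$$\mathrm E[(R_j-W_j)^+]\le110\,Q^{1/c},\qquad\Pr(R_j>W_j+x)\le\frac{e(2c+1)Q}{x^c}\quad(x\ge2).$$
*For Poisson arrivals of rate $\rho<1$,*
$$\frac{\rho}{2(1-\rho)}+1\le T^*_{(n,k)}(\rho)\le\frac{\rho}{2(1-\rho)}+110\,Q^{1/c}. \tag{19}$$
*If $c\ge2$, the constant $110$ can be replaced by $8$.*

*Proof.* The upper bounds follow from (11), Lemma 5 with $a=1$, and (5). If $X\equiv1$, the system is an M/D/1 queue, which gives the lower bound in (19). ∎

**Remark 1.** Redundancy is necessary. For $k=n$, the response time is at least that of one M/G/1 queue, so (5) gives $T^*_{(n,n)}(\rho)=\infty$ for every $\rho>0$. In that system the response time is convex in the read times, so constant service is the *best* case for a given mean. By (19), with one parity disk it is within a load-independent term of the *worst* case.

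We next show that the second term of (19) has the right order at any fixed load. The bad distributions produce occasional jobs with $c+1$ long reads, which is one more than the code can ignore.

**Lemma 6 (Blocking).** *Suppose arrivals are Poisson with rate $\rho$ and $\Pr(X\ge M)\ge q$. Then $T_{(n,k)}\ge M\pi(q)$. If $q\le1/N$ and $\rho M(Nq/e)^{c+1}\ge1$, then $T_{(n,k)}\ge M/6$.*

*Proof.* Call job $j$ blocked if $S_j\ge M$. Jobs are blocked independently, each with probability at least $\pi(q)$. The first bound follows from (10).

Jobs depart in order. A job that arrives within time $M/2$ after a blocked job therefore has response time at least $M/2$. As $j\to\infty$, the probability that this happens to job $j$ has a limit of at least $1-e^{-\rho\pi(q)M/2}$. By (4) and the hypotheses, this is at least $1-e^{-1/2}>1/3$. ∎

**Theorem 2 (Worst-Case Mean Response Time).** *There are absolute constants $C_1,C_2>0$ such that, for all $1\le k<n$ and $0<\rho<1$,*
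$$C_1\le\frac{T^*_{(n,k)}(\rho)}{\frac{\rho}{1-\rho}+N(1+\rho N)^{1/c}}\le C_2 .$$

*Proof.* By (11), (5), (17) and (1), every $a\in[1,1/\rho)$ gives
$$T^*_{(n,k)}(\rho)\le\frac{\rho a^2}{2(1-\rho a)}+10a+100e^2N(N/a)^{1/c}.$$
If $\rho\ge1/2$, choose $a=1$. If $\rho<1/2$, choose $a=\min\{N,1/(2\rho)\}$, which makes the first term at most $N/2$. In both cases $a\le N$ and $N/a\le2(1+\rho N)$. This proves the upper bound.

For $M\ge1$, let $F_M$ be the distribution that takes the value $M$ with probability $1/M$ and is zero otherwise. Lemma 6 and (4), applied to $F_N$, give $T^*_{(n,k)}(\rho)\ge N/2$. Next put
$$M=\frac Ne\Big(\frac{\rho N}e\Big)^{1/c}\ge e^{-2}N(\rho N)^{1/c}.$$
If $M\ge N$, then $q=1/M$ satisfies $q\le1/N$ and $\rho M(Nq/e)^{c+1}=1$. Lemma 6 applied to $F_M$ then gives $T^*_{(n,k)}(\rho)\ge M/6$. If $M<N$, the same inequality follows from the bound $N/2$.

These two bounds and the lower bound in (19) complete the proof, since $(1+\rho N)^{1/c}\le1+(\rho N)^{1/c}$. ∎

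### C. Worst-Case Download Time vs. Storage Space

The factor $(1+\rho N)^{1/c}$ is bounded once $c\ge\ln n$. With somewhat more parity disks, we can also identify the leading constant.

**Theorem 3 (Bounds for Long Codes).** *Let $n\to\infty$ with $k<n$ and $(n-k)/\ln n\to\infty$. Then, uniformly in $0<\rho<1$,*
$$\max\Big\{1+\frac{\rho}{2(1-\rho)},\ (1-o(1))\frac n{n-k}\Big\}\le T^*_{(n,k)}(\rho)\le\frac{\rho}{2(1-\rho)}+(1+o(1))\frac n{n-k}.$$

*Proof.* Fix $\varepsilon\in(0,1)$. For $z\ge1$, apply (15) with
$$a=1,\qquad x=z\Big(1+\frac1c\Big)\frac nc,\qquad\gamma=\frac1{cx}.$$
Then $q=c/(nz)$. Since $x/(x-1)\le n/k\le n$, the factor in front of the binomial probability is at most $N(1+cn)\le n^2$. The Chernoff bound gives
$$\Pr(R_j^{(1)}>x)\le n^2e^{-cJ(z)},\qquad J(z)=\ln z-1+1/z .$$
For $z>1$ the function $J$ is positive and increasing, and $e^{-2J(z)}\le e^2/z^2$. Integrating over $z$ yields, for $c\ge2$,
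$$\mathrm E[R_j^{(1)}]\le\Big(1+\frac1c\Big)\frac nc\Big(1+\varepsilon+e^2n^2e^{-(c-2)J(1+\varepsilon)}\Big).$$
The last term tends to zero because $c/\ln n\to\infty$. Since $\varepsilon$ is arbitrary, (11) and (5) give the upper bound.

The first lower bound is in (19). For the second, let $M=(1-\varepsilon)n/c$. If $M\le1$, then (19) already gives $T^*_{(n,k)}(\rho)\ge M$. Otherwise Lemma 6 applied to $F_M$ gives $T^*_{(n,k)}(\rho)\ge M\pi(1/M)$. The binomial variable here has mean $c/(1-\varepsilon)$ and variance at most its mean, so $\pi(1/M)\to1$ by Chebyshev's inequality. ∎

The two sides of Theorem 3 differ by a factor of at most $2+o(1)$. They are asymptotically equal when either term of the upper bound dominates the other.

We now restore the units of [1]. Reading a whole file takes mean time $1/\mu$, so reading one block takes mean time $1/(k\mu)$. Requests arrive at rate $\lambda$, so $\rho=\lambda/(k\mu)$, and the total storage is $n/k$.

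**Corollary 1 (Light-Traffic Trade-off).** *Fix $\lambda$ and $\mu$, and let $n\to\infty$ with $n/k\to s\in(1,\infty)$. The worst-case mean download time is*
$$\frac{1+o(1)}{n\mu}\cdot\frac{s^2}{s-1}.$$
*The factor $s^2/(s-1)$ has its unique minimum, equal to $4$, at $s=2$.*

*Proof.* Here $\rho\to0$ and $n/(n-k)\to s/(s-1)$. Apply Theorem 3 and multiply by the time unit $1/(k\mu)$. ∎

For exponential read times, the bounds of [1] give the factor $s\ln\frac{s}{s-1}$ in the same limit, and this factor decreases with $s$. The worst-case curve instead rises beyond $s=2$, where the cost of larger blocks outweighs the extra protection.

**Remark 2.** The lower bound in Corollary 1 uses only $R_j\ge S_j$. It therefore applies to every scheduling policy under which disk $i$ must spend time $X_{j,i}$ on job $j$ before delivering its block. In this regime, no such policy has an asymptotically better guarantee than fork-join.

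## IV. Other Assumptions on the Service Distribution

### A. Known Variance

A bound on the variance is not needed for a finite guarantee, but it improves the dependence on the code.

**Theorem 4 (Worst Case with Known Variance).** *Fix $0<\rho<1$ and $\sigma>0$. For all $k<n$, the supremum of $T_{(n,k)}$ over distributions with mean one and variance at most $\sigma^2$ lies between two positive multiples of*
$$N^{(c+1)/(2c+1)}.$$
*The multiples depend only on $\rho$ and $\sigma$.*

*Proof.* For the upper bound, choose
$$a=\frac{1+1/\rho}2,\qquad v=\frac{a-1}2,\qquad d=1+v,\qquad b=\frac{\sigma^2+v^2}{2v}.$$
Then $a-d=v$. The increments in Lemma 1 have mean $-v$ and second moment at most $2bv$. Hence $(\zeta_l+b)^2$, stopped at $\nu$, is a nonnegative supermartingale, and $\Pr(G_0>y)\le b^2/(K+y)^2$.

Integrating (2) gives $\mathrm E[\delta_1]\le Qb^{2c+2}K^{-2c-1}$. By (13), for every $K>0$,
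$$\Pr(R_j^{(a)}>K+a)\le(K_0/K)^{2c+1},\qquad K_0=b\,(Qb/v)^{1/(2c+1)}.$$
Thus $\mathrm E[R_j^{(a)}]\le a+2K_0$. Since $\rho a<1$, the upper bound follows from (11), (5) and (1).

For the lower bound, put
$$M=\max\Big\{\sigma\sqrt N,\ \big(\rho(\sigma^2N/e)^{c+1}\big)^{1/(2c+1)}\Big\},\qquad q=\frac{\sigma^2}{M^2}\le\frac1N .$$
Suppose first that $M\ge\sigma^2$. Let $X$ equal $1-qM+M$ with probability $q$, and $1-qM$ otherwise. This variable is nonnegative, with mean one and variance at most $\sigma^2$. By the choice of $M$, either $q=1/N$ or $\rho M(Nq/e)^{c+1}=1$. In both cases Lemma 6 and (4) give $T_{(n,k)}\ge M/6$.

If $M<\sigma^2$, constant service gives $T_{(n,k)}\ge1>M/\sigma^2$. Finally, $M\ge\rho^{1/3}\min\{1,\sigma^2/e\}\,N^{(c+1)/(2c+1)}$. ∎

For example, with one parity disk and a fixed load, a fixed bound on the variance lowers the worst case from order $n^2$ to order $n^{2/3}$.

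### B. Correlated Service Times

In [1, Section IV-C], correlation is modelled by adding a common exponential component to all tasks of a job. We allow both the common and the independent components to have general distributions.

**Corollary 2 (Common Service Component).** *Let $k<n$, and let task $i$ of job $j$ take time $\Delta_j+X_{j,i}$. Suppose the $\Delta_j\ge0$ are i.i.d., have finite variance, and are independent of the $X_{j,i}$ and of the arrivals. For Poisson arrivals of rate $\lambda$ with $\lambda(1+\mathrm E[\Delta_1])<1$, the mean response time is at most*
$$\mathrm E[\Delta_1]+\frac{\lambda\,\mathrm E[(1+\Delta_1)^2]}{2\big(1-\lambda(1+\mathrm E[\Delta_1])\big)}+110\,Q^{1/c}.$$
*For $X\equiv1$, it equals this expression with the last term replaced by $1$.*

*Proof.* Apply Lemma 3, giving the second system read times $X_{j,i}$ and gaps equal to one. Then $u_j$ is the waiting time of a single server with service times $1+\Delta_j$. Use (5) and Lemma 5. When $X\equiv1$, the system is that single-server queue. ∎

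Only the variance of the common component enters the bound, and the queueing that it causes cannot be omitted. The expression in [1, Section IV-C] does omit it. With full correlation that expression gives the mean service time, although the system is then an M/M/1 queue.

## V. The $(m,n,k)$ Fork-join System

The $(m,n,k)$ system of [1] divides $m$ disks into $g=m/n$ groups, each of which is an $(n,k)$ fork-join system. Because Theorem 1 allows arbitrary arrivals, we can reduce its load-dependent term by smoothing the arrivals to each group. This needs no feedback from the disks.

**Corollary 3 (Round-Robin Assignment).** *Let $k<n$, and let the read times be i.i.d. with mean one. Suppose requests arrive as a Poisson process of rate $g\rho$, with $\rho<1$, and are assigned to the groups in cyclic order. Then the mean response time is at most*
$$\frac1{2g\rho(1-\rho)}+110\,Q^{1/c}.$$

*Proof.* The gaps at one group are i.i.d. with mean $1/\rho$ and variance $1/(g\rho^2)$. By (6), $\mathrm E[W_j]\le1/(2g\rho(1-\rho))$. Apply Theorem 1. ∎

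## VI. Concluding Remarks

### A. Major Implications

With i.i.d. read times and immediate cancellation, one parity disk gives a finite delay guarantee from the mean read time alone. The guarantee holds at every Poisson load $\rho<1$, including for distributions with infinite variance. Theorem 2 determines, up to absolute constants, how it improves with further redundancy. Once the number of parity disks is at least logarithmic in $n$, a storage expansion $s$ guarantees a delay of order
$$\frac{\rho}{1-\rho}+\frac{s}{s-1}$$
mean block read times, and this order is attained.

### B. Future Perspectives

We have not optimized the constants $8$ and $110$. Theorem 3 leaves a gap of up to a factor of two when its two terms are comparable. Our results concern the worst case: a particular distribution may give a much smaller delay, and may remain stable at some $\rho\ge1$.

The proof uses one pace $d$ for all disks, and so relies on their having a common read-time distribution. It would be useful to determine the worst case when disks have different distributions, when files occupy overlapping sets of disks, or when cancellation takes time.

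## References

[1] G. Joshi, Y. Liu, and E. Soljanin, "On the delay-storage trade-off in content download from coded distributed storage systems," arXiv:1305.3945, 2013.

[2] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599, 2015.

[3] Y. Raaijmakers, S. Borst, and O. Boxma, "Fork-join and redundancy systems with heavy-tailed job sizes," arXiv:2105.13738, 2021.

[4] M. Fidler and Y. Jiang, "Non-asymptotic delay bounds for (k,l) fork-join systems and multi-stage fork-join networks," arXiv:1512.08354, 2015.

[5] A. Rizk, F. Poloczek, and F. Ciucu, "Stochastic bounds in fork-join queueing systems under full and partial mapping," *Queueing Systems*, vol. 83, 2016.

[6] A. Badita, P. Parag, and J.-F. Chamberland, "Latency analysis for distributed coded storage systems," *IEEE Trans. Inform. Theory*, vol. 65, no. 8, 2019.

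[7] C. Gao, S. Iravani, and O. Perry, "Stability of fork-join systems with redundancy and heterogeneous servers," arXiv:2609.09237, 2026.

[8] A. L. Stolyar, "Parallel server systems with cancel-on-completion redundancy," arXiv:2105.14143, 2021.

[9] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[10] J. van Leeuwaarden, "Worst-case mean wait in GI/GI/1 queues given two moments," arXiv:2612.14595, 2026.

[11] A. Scheller-Wolf and K. Sigman, "Delay moments for FIFO GI/GI/s queues," *Queueing Systems*, vol. 25, pp. 77–95, 1997.

[12] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, pp. 13–18, 1980.

[13] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[14] D. Siegmund, "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Ann. Probab.*, vol. 4, pp. 914–924, 1976.

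[15] F. Baccelli and S. Foss, "Moments and tails in monotone-separable stochastic networks," *Ann. Appl. Probab.*, vol. 14, pp. 612–650, 2004.

[16] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
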